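# Diagnostic checking with a fixed number of lags: detecting weak FARIMA dependence up to the critical ARMA order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ARMA$(k,k)$ model is fitted by global least squares, in Whittle's form, to $n$ observations of a centered FARIMA process with memory parameter in $(0,1/2)$. The errors are uncorrelated and have summable cumulants of all orders. We show that a fixed number of standardized residual autocorrelations, a single one for fractional noise, exposes the lack of fit. Put $k_n=(\log n)^2/(4\pi^2)$. If $k\to\infty$ and $\limsup k/k_n<1$, the standardized portmanteau statistic equals $n\exp\{-(2\pi+o_{\mathbb P}(1))\sqrt k\}$. It stays below any power of $n$ under ARMA$(k,k)$ models with a regular spectrum, and no test of these models has nontrivial power against a Gaussian FARIMA process when $\liminf k/k_n>1$. By contrast, the Box–Pierce statistic with $n^\beta$ lags, $0<\beta<1/2$, already misses the lack of fit beyond the order $(1-\beta/2)^2k_n$. The results extend to a class of long memory mixtures of autoregressions. We also prove, at the population level, that $p_0+q_0+1$ lags reveal every inexact least squares FARIMA fit to a FARIMA$(p_0,d_0,q_0)$ process, whatever the fitted orders, provided the fitted ARMA parameter is interior.

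## 1. Introduction

A centered stationary process $(X_t)$ is a FARIMA$(p_0,d_0,q_0)$ process if

$$a_0(L)(1-L)^{d_0}X_t=\sigma\, b_0(L)\epsilon_t. \tag{1}$$

Here $L$ is the lag operator, $\sigma>0$, $|d_0|<1/2$, and $a_0,b_0$ are polynomials of degrees $p_0,q_0$, equal to one at the origin and without zeros in the closed unit disk. The case $p_0=q_0=0$ is fractional noise. The model is called weak when independence of the errors is replaced by the following condition.

**(A0)** The sequence $(\epsilon_t)$ is strictly stationary and uncorrelated, with mean zero and variance one.

In the Box–Jenkins method, a fitted model is judged by its first $m$ residual autocorrelations. Their null distribution was obtained by Box and Pierce (1970) and McLeod (1978) for ARMA models, by Li and McLeod (1986) for FARIMA models, and by Francq, Roy and Zakoïan (2005) for weak ARMA models. Boubacar Maïnassara, Esstafa and Saussereau (2019) treated weak FARIMA models. Their tests account for the exact asymptotic covariance of the residual autocorrelations, so they remain available when $m$ is smaller than the number of fitted parameters. They study power by simulation.

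This leaves open how much such a test can see. The question is sharpest for long memory, which is a property of distant lags and which ARMA models imitate well; see Basak, Chan and Palma (2001), Hartl and Weigand (2018), and the history in Graves et al. (2014). The usual way to guarantee power is to let $m$ diverge (Hong, 1996; Chen and Deo, 2004; Shao, 2011). These works keep the fitted order fixed, as does the study of misspecified fractional models by Martin, Nadarajah and Poskitt (2014). Song (2026) considers the model size needed to forecast long memory. We know of no earlier analysis of the power of a residual portmanteau test when both fitted orders grow.

We prove that diverging lags are not needed for this problem, and that polynomially many lags lose power. The simplest case is as follows. Fit an ARMA$(k,k)$ model to weak fractional noise with $0<d_0<1/2$, under the cumulant condition of Section 2. At a nondegenerate fit with last coefficients $\hat a_k,\hat b_k$, the standardized statistic with one lag is

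$$R_1=\frac{n\hat\rho(1)^2}{\hat a_k^2\hat b_k^2}.$$

As $k\to\infty$, this single number refutes the fitted model up to the order $k_n=(\log n)^2/(4\pi^2)$, to first order. No test can go further for Gaussian data.

The reason is a positivity identity. After standardization, the residual autocorrelations are the moments of a positive measure, so the first one is the largest. The density of that measure contains the square of a Blaschke product. An inequality of Newman (1964) then shows that a nearly optimal fit cannot make the first moment much smaller than the root mean square of the whole spectral error.

Several ingredients are classical. The rate $e^{-2\pi\sqrt k}$ comes from rational approximation of powers (Newman, 1964; Ganelius, 1976; Andersson, 1988). The benchmark in Proposition 5 is a direct consequence of that theory, and our contribution is that a fixed-lag residual test attains it. Error formulas with squared Blaschke products are familiar for Markov functions (Baratchart, Stahl and Wielonsky, 2001; Beckermann, Bisch and Luce, 2022). Our counting argument at critical points is in the spirit of Åström and Söderström (1974).

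Section 2 gives the assumptions and the estimator. Section 3 states the results, the main one being Theorem 4. Section 4 contains an example, and the proofs are in the Appendix.

## 2. Assumptions and estimation procedure

We write $z=e^{i\lambda}$. An integral without a displayed measure is taken with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$. We observe $X_1,\dots,X_n$, where

$$X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j},\qquad \sum_j\psi_j^2<\infty .$$

The spectral density is $f=|\psi(z)|^2$, with $\psi(z)=\sum\psi_jz^j$.

**(A1)** All moments of $\epsilon_0$ are finite, and for every $s\ge3$,
$$\sum_{i_1,\dots,i_{s-1}}|\operatorname{cum}(\epsilon_0,\epsilon_{i_1},\dots,\epsilon_{i_{s-1}})|\le C_s<\infty .$$

This is condition (A3') of Boubacar Maïnassara et al. (2019), required here at every order. It holds for their non-martingale example $\eta_t^2\eta_{t-1}$ with Gaussian $\eta_t$.

**(A2)** The function $f$ is positive and continuously differentiable on $(0,\pi]$. For some $M\ge1$ and $0\le\bar d<1/2$, and all $0<\lambda\le\lambda'\le\pi$,
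$$|f'(\lambda)|\le M\frac{f(\lambda)}{\lambda},\qquad \frac1M\le\frac{f(\lambda)}{f(\lambda')}\le M\Big(\frac{\lambda'}{\lambda}\Big)^{2\bar d}.$$

Every fixed stationary and invertible ARMA model satisfies (A2) for some $M$.

To describe the alternatives, let $\mu$ be a finite nonzero measure on $[0,1)$ and put

$$g=\int P_t\,\mu(dt),\qquad P_t(z)=\frac{1-t^2}{|1-tz|^2}. \tag{2}$$

This is the spectral density of a mixture of AR(1) processes, with autocovariances $\int t^{|h|}\mu(dt)$.

**(A3)** We have $f=g\,|b_0/a_0|^2$, where $a_0,b_0$ are as in (1) and have degree at most $k_0$. On some interval $(t_0,1)$ with $t_0>0$, the measure $\mu$ has a density lying between two positive multiples of $(1-t)^{-2d_0}$, where $0<d_0<1/2$.

Model (1) with $0<d_0<1/2$ satisfies (A3), with $k_0=\max(p_0,q_0)$ and

$$\mu(dt)=\sigma^2\,\frac{\sin\pi d_0}{\pi}\,t^{d_0-1}(1-t)^{-2d_0}\,dt. \tag{3}$$

So do fractional noise plus white noise, and stationary long memory aggregates of the type studied by Granger (1980). We check in the Appendix that (A3) implies (A2).

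Let $\Theta_{p,q}$ be the set of pairs $\theta=(a,b)$ of real polynomials
$$a(z)=1-\sum_{i=1}^pa_iz^i,\qquad b(z)=1-\sum_{i=1}^qb_iz^i$$
without zeros in the closed unit disk. Common zeros are allowed, and zeros may be arbitrarily close to the circle. Define

$$I_n=\frac1n\Big|\sum_{t=1}^nX_tz^t\Big|^2,\qquad O_n(\theta)=\int I_n\Big|\frac ab\Big|^2,\qquad O(\theta)=\int f\Big|\frac ab\Big|^2 .$$

Thus $nO_n(\theta)$ is the sum of squared residuals when the sample is extended by zeros on both sides. A least squares estimator of order $k$ is any $\hat\theta\in\Theta_{k,k}$ such that

$$O_n(\hat\theta)\le(1+n^{-1})\inf_{\Theta_{k,k}}O_n. \tag{4}$$

## 3. Diagnostic checking with a fixed number of lags

### 3.1. Standardized residual autocorrelations

For $\theta\in\Theta_{p,q}$, put $\tilde a(z)=z^pa(1/z)$, $\tilde b(z)=z^qb(1/z)$ and $B=\tilde a\tilde b/(ab)$. The function $B$ is a Blaschke product, that is, an all-pass filter. Define the real numbers

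$$\rho_\theta(h)=\frac1{O(\theta)}\int f\Big|\frac ab\Big|^2z^h,\qquad r_\theta(j)=\frac1{O(\theta)}\int f\Big|\frac ab\Big|^2z^jB .$$

Replacing $f,O,\theta$ by $I_n,O_n,\hat\theta$ gives $\hat\rho(h)$ and $\hat r(j)$. The Box–Pierce statistic and its standardized version are

$$Q_m=n\sum_{h=1}^m\hat\rho(h)^2,\qquad R_m=n\sum_{j=1}^m\hat r(j)^2 .$$

Call $\theta$ *nondegenerate* if $a$ and $b$ are coprime and have exact degrees $p$ and $q$.

**Proposition 1.** *At a nondegenerate critical point of $O$,*
$$\sum_{h\ge1}\rho_\theta(h)\zeta^h=B(\zeta)\sum_{j\ge1}r_\theta(j)\zeta^j,\qquad|\zeta|<1.$$
*The same identity links $\hat\rho$ and $\hat r$ if $\hat\theta$ is a nondegenerate critical point of $O_n$.*

**Remark 1.** In the latter case the vectors of the first $m$ values satisfy $\hat\rho=T\hat r$, where $T$ is the lower triangular Toeplitz matrix of the Taylor coefficients of $B$. The matrix $TT'$ is the Gram matrix of $z,\dots,z^m$ after removal of their projections on the scores. It is therefore McLeod's (1978) covariance matrix of residual autocorrelations, and
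$$R_m=n\hat\rho'(TT')^{-1}\hat\rho .$$
So $R_m$ is the classical statistic of Godfrey (1979) and Newbold (1980); see also Delgado and Velasco (2011). Our definition remains meaningful at degenerate fits.

### 3.2. Models of fixed order

When a FARIMA$(p,d,q)$ model is fitted, the population residual spectral density is $f|1-z|^{2d}|a/b|^2$, and the limiting criterion is its integral.

**Theorem 2.** *Let $f$ be the spectral density of (1), let $d>d_0-1/2$, and let $p,q$ be arbitrary. Suppose that the derivatives of the limiting criterion with respect to the AR and MA coefficients vanish at $\theta\in\Theta_{p,q}$. If the first $p_0+q_0+1$ population residual autocorrelations are zero, then the residual spectral density is constant.*

**Remark 2.** The value $d$ may be estimated or imposed. Theorem 2 supplies the identification condition for the fixed-lag tests of Boubacar Maïnassara et al. (2019) against FARIMA alternatives. The number of lags does not depend on $p$ or $q$.

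That number cannot be lowered in general. Take $p=q=q_0=0$. At $d=d_0$ and $a_0=1$, the Jacobian of the first $p_0$ residual autocorrelations with respect to the coefficients of $a_0$ is the identity. By the implicit function theorem, for each $d\ne d_0$ close to $d_0$, some $a_0$ makes all of them vanish.

For mixtures of autoregressions, one lag controls the entire residual spectrum.

**Theorem 3.** *Let $f=g$ be given by (2), with $\mu$ arbitrary, and let $p\le q+1$. For every $\theta\in\Theta_{p,q}$ and $j\ge1$,*
$$r_\theta(j)=\frac1{O(\theta)}\int t^{\,j+q-p}\Big(\frac{\tilde a(t)}{b(t)}\Big)^2\mu(dt). \tag{5}$$
*In particular $r_\theta(1)\ge r_\theta(2)\ge\dots\ge0$. At a nondegenerate critical point of $O$, the fitted spectral density $f_\theta=O(\theta)|b/a|^2$ satisfies*
$$\Big|\frac{f}{f_\theta}-1\Big|\le\frac{4\,r_\theta(1)}{|1-z|}\quad(z\ne1),\qquad r_\theta(1)=\frac{\rho_\theta(1)}{B(0)} .$$

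### 3.3. Models of growing order

From now on $p=q=k$, where $k=k(n)$ is deterministic, and $\hat\theta$ satisfies (4). Fix $M$, $\bar d$ and $(C_s)$. Let $\mathcal N_k$ be the set of laws that satisfy (A0)–(A2) with these constants and have an ARMA$(k,k)$ spectral density. Recall that $k_n=(\log n)^2/(4\pi^2)$.

**Theorem 4.** *Let $m$ be fixed.*

*(i) If $k\le\log^2n$, then for every $\kappa>0$,*
$$\sup_{\mathbb P\in\mathcal N_k}\mathbb P(R_m>n^\kappa)\to0 .$$

*(ii) Assume (A0), (A1), (A3) and $m\ge2k_0+1$. If $k\to\infty$ and $\limsup k/k_n<1$, there is a constant $C$ such that, with probability tending to one,*
$$\Big|\log\frac{R_m}{n}+2\pi\sqrt k\Big|\le Ck^{1/4}\sqrt{\log k}.$$

For $0<\kappa<1$, the test that rejects when $R_m>n^\kappa$ thus has vanishing size over $\mathcal N_k$. Under the assumptions of (ii), its power tends to one whenever $\limsup k/k_n<(1-\kappa)^2$. Since $\kappa$ is arbitrary, the following benchmark shows that this range is the best possible to first order.

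**Proposition 5.** *Let $X$ be Gaussian and satisfy (A3). Let $\bar d\ge d_0$ and let $M$ be large enough, depending on $f$. If $\liminf k/k_n>1$, there are Gaussian laws in $\mathcal N_k$ under which the law of $(X_1,\dots,X_n)$ approaches its true law in total variation. Hence the power of any test exceeds its size over $\mathcal N_k$ by at most $o(1)$.*

**Remark 3.** Theorem 4 needs neither identifiability nor a compact parameter space. It concerns the global minimization (4), not arbitrary local minima. It does not give a limiting null distribution for growing $k$. The uniformity in (i) is restricted by (A2), which excludes, for example, increasingly sharp seasonal peaks.

### 3.4. Comparison with a diverging number of lags

With many lags, the Box–Pierce test compares $(Q_m-m)/\sqrt{2m}$ with a normal quantile (Hong, 1996; Shao, 2011). Let $Q_m^0$ be the statistic computed from the true model, that is, with $I_n/f$ in place of $I_n|\hat a/\hat b|^2$.

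**Theorem 6.** *Assume (A0), (A1) and (A3). Let $m=\lfloor n^\beta\rfloor$ with $0<\beta<1/2$. If $k\le\log^2n$ and $\liminf k/k_n>(1-\beta/2)^2$, then*
$$Q_m-Q_m^0=o_{\mathbb P}(\sqrt m).$$

Suppose that $k/k_n$ converges to a point strictly between $(1-\beta/2)^2$ and $1$. The normalized Box–Pierce statistic then takes asymptotically the same value for the wrong ARMA model as for the true model. Meanwhile $R_{2k_0+1}$ grows like a power of $n$.

## 4. Illustrative example

Take fractional noise with $\sigma=1$ and $0<d_0<1/2$, and fit an ARMA$(1,1)$ model. By (3) and (5),

$$r_\theta(1)=\frac{\sin\pi d_0}{\pi\,O(\theta)}\int_0^1t^{d_0}(1-t)^{-2d_0}\Big(\frac{t-a_1}{1-b_1t}\Big)^2dt>0 .$$

At a nondegenerate critical point, $\rho_\theta(1)=a_1b_1r_\theta(1)$. For order $k$, the factor $a_1b_1$ becomes the product of all $2k$ inverse roots. A raw residual autocorrelation can therefore look negligible while its standardized version is decisive.

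The critical order grows slowly. It is about $2.4$ for the $17{,}391$ S&P 500 observations used by Boubacar Maïnassara et al. (2019), and about $4.8$ for $n=10^6$. These figures only indicate the scale, since our results are asymptotic and we report no simulations.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or $\theta$. We put
$$u=|\sin(\lambda/2)|,\qquad x=u^2,\qquad \omega=e^{-2\pi\sqrt k}.$$
If $a$ is a real polynomial of degree $p$ with $a(0)=1$, then $|a(z)|^2$ is a polynomial of degree $p$ in $x$. Symmetric sets are identified with subsets of $[0,\pi]$, and $|A|=\int1_A$. We write $\|\cdot\|_s$ for norms on the circle and $\|\cdot\|_{\mathbb L^s}$ for norms of random variables.

### A.1. Preliminary results

By Poisson's formula, every bounded analytic function $F$ on the disk satisfies

$$\int gF=\int F(t)\,\mu(dt). \tag{6}$$

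Since $|1-tz|^2=(1-t)^2+4tx$, there is a positive measure $\mu_1$ on $(0,\infty)$ such that, as a function of $x$,

$$g(x)=\mu\{0\}+\int\frac{\mu_1(dy)}{x+y}. \tag{7}$$

Any function of this form satisfies $|xg'(x)|\le g(x)$. Under (A3), $\mu_1$ has infinite support and
$$g\asymp1+\int_0^{1-t_0}\frac{s^{1-2d_0}}{s^2+u^2}\,ds\asymp u^{-2d_0}.$$
Hence (A3) implies (A2) with $\bar d=d_0$.

The statistics are scale invariant, so under (A2) we may assume $\int\log f=0$. Then $|\log f|\le C\log(2\pi/|\lambda|)$. Let $\nu$ be the random measure with density $I_n/f$ with respect to $d\lambda/2\pi$, and put $\xi_0=\nu-d\lambda/2\pi$.

**Lemma 1.** *Under (A0)–(A2), $\mathbb EI_n\le Cf$. For every $s\ge2$ and every bounded, real, even $\phi$,*
$$\Big\|\int\phi\,d\xi_0\Big\|_{\mathbb L^s}\le Cn^{-1/2}\|\phi\|_2 .$$
*The constant depends only on $s$ and on the constants in (A1) and (A2).*

**Proof.** *Step 1: the mean.* Put $\varrho=\mathbb EI_n/f=(F_n*f)/f$, where the Fejér kernel satisfies $F_n(\lambda)\le C\min(n,n^{-1}\lambda^{-2})$. By (A2),
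$$f(\lambda')/f(\lambda)\le M\max\{1,|\lambda/\lambda'|^{2\bar d}\}.$$
This gives $\varrho\le C$ on $(0,1/n]$.

Let $\lambda>1/n$. Within distance $\lambda/2$ of $\lambda$, we have $|f(\lambda')/f(\lambda)-1|\le C|\lambda'-\lambda|/\lambda$. Elsewhere $F_n(\lambda-\lambda')\le Cn^{-1}\max(\lambda,|\lambda'|)^{-2}$. Integrating over the two regions yields
$$|\varrho(\lambda)-1|\le C\,\frac{\log(2+n|\lambda|)}{1+n|\lambda|}.$$
So $\varrho\le C$ and $\|\varrho-1\|_2\le Cn^{-1/2}$. The Cauchy–Schwarz inequality now bounds the mean of $\int\phi\,d\xi_0$.

*Step 2: a Hilbert–Schmidt bound.* By (A2), the product of the averages of $f$ and $1/f$ over any arc is bounded. By Hunt, Muckenhoupt and Wheeden (1973), this condition makes conjugation bounded on $L^2(1/f)$. Hence the projection $\Pi$ on $z,\dots,z^n$ is bounded on that space, uniformly in $n$. Therefore $Uh=f^{-1/2}\Pi(\psi h)$ defines a uniformly bounded operator on $L^2$.

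Now $\int\phi\,d\nu=\sum_{i,j}A_{ij}\epsilon_i\epsilon_j$, where $A$ is the matrix of $n^{-1}U^*\phi U$ in the basis $(z^i)$. Moreover,
$$\|A\|_{\rm HS}^2\le Cn^{-2}\|\phi U\|^2_{\rm HS}=Cn^{-1}\int\phi^2\varrho\le Cn^{-1}\|\phi\|_2^2 .$$

*Step 3: cumulants.* By truncation and Fatou's lemma, it suffices to consider finite matrices. The cumulant of order $l\ge2$ of the quadratic form is a sum over indecomposable partitions of an $l\times2$ table (Brillinger, 1975, Theorem 2.3.2). Singletons contribute zero, and every other block meets at least two rows.

In each block, fix the lags relative to one base index. Each base index then occurs in at least two of the $l$ factors $A$. Summing over the base indices one at a time with Hölder's inequality gives at most $\|A\|_{\rm HS}^l$. The sum over the lags is finite by (A0) and (A1). Thus the cumulant is at most $C\|A\|_{\rm HS}^l$ in absolute value, and the bound on even central moments follows. $\square$

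For $\theta\in\Theta_{k,k}$, put $w=f|a/b|^2$ and $\bar w=\min(w,2)$. Note that $\int\log w=0$. Define

$$H=\int(\bar w-1-\log\bar w),\qquad D=\int\log_+\frac w2,$$
$$G=\int(w-2)_+\,d\nu,\qquad S=\int(w-1)\,d\nu .$$

Since $y-1-\log y\ge(y-1)^2/4$ on $(0,2]$, we have

$$\|\bar w-1\|_2^2\le4H,\qquad\int(\bar w-1)=H-D,\qquad O_n(\theta)=\int d\nu+S. \tag{8}$$

Call a family of at most $n$ random signed measures *admissible* if, for every $s$, uniformly over its members and over intervals $I$,
$$\|\xi(I)\|_{\mathbb L^s}\le C\sqrt{|I|/n},\qquad\text{and}\qquad\big\||\xi|(I)\big\|_{\mathbb L^s}\le C/n\quad\text{when }|I|=1/n .$$
By Lemma 1, the measures $\cos(h\lambda)\,\xi_0$, $0\le h\le\sqrt n$, form such a family.

**Lemma 2.** *Assume (A0)–(A2) and $k\le\log^2n$. Suppose that (A3) holds or that $f$ is an ARMA$(k,k)$ density. Fix $0<\delta<1/2$, put $\eta=n^{-1+\delta}$, and take an admissible family containing $\xi_0$. With probability tending to one, for all its members $\xi$, all $\theta\in\Theta_{k,k}$ and all $1\le j\le\log^2n$,*

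$$\Big|\int d\xi\Big|\le\sqrt\eta,\qquad\Big|\int(\bar w-1)\,d\xi\Big|\le\sqrt{\eta H}+\eta, \tag{9}$$

$$\Big|\int wz^jB\,d\nu-\int\bar wz^jB\Big|\le\sqrt\eta+G, \tag{10}$$

$$H+D+G\le5S+C\eta\log^3n. \tag{11}$$

*For the family $\{\xi_0\}$, the convergence is uniform over $\mathcal N_k$.*

**Proof.** *Step 1: level sets.* The sets $\{w>y\}$ and $\{w<y\}$ are unions of at most $C(k+1)$ intervals. This is clear when $w$ is rational in $x$.

Under (A3), write $w=gP/Q$, with polynomials of degree at most $K=k+k_0$. Suppose that $gP-yQ$ vanished at $2K+2$ points $x_i>0$. The divided difference of $P(gP-yQ)$ at these points would be zero. But it annihilates polynomials of degree at most $2K$, so by (7) it equals
$$-\int\frac{P(-v)^2}{\prod_i(x_i+v)}\,\mu_1(dv)<0 .$$
This contradiction proves the claim.

*Step 2: uniform deviations.* Apply Markov's inequality with a large $s$ to the intervals whose endpoints lie on a grid of $n$ equal cells, and to the total variation of each cell. With probability tending to one,
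$$|\xi(I)|\le n^{\delta/4}\big(\sqrt{|I|/n}+1/n\big)$$
for all intervals and all members. Hence, for large $n$, every union $A$ of at most $C\log^2n$ intervals satisfies

$$|\xi(A)|\le\big(\sqrt{\eta|A|}+\eta\big)/\log^3n. \tag{12}$$

This gives the first bound in (9). For the second, integrate (12) over the level sets of $\bar w-1$ and use
$$\int_0^1\big|\{|\bar w-1|>y\}\big|^{1/2}dy\le n^{-1}+\sqrt{\log n}\,\|\bar w-1\|_2 .$$

By Step 1, $\bar w$ has total variation at most $C\log^2n$. So does $z^jB$, whose argument increases by $2\pi(2k+j)$ around the circle. Integration by parts and (12) give $|\int\bar w\operatorname{Re}(z^jB)\,d\xi_0|\le\sqrt\eta$. Imaginary parts integrate to zero by symmetry, so (10) follows.

*Step 3: large values of $w$.* We have $D=\int_2^\infty|\{w>y\}|\,dy/y$. Let
$$y_*=\inf\{y\ge2:|\{w>y\}|\le\eta\}.$$
For $2\le y<y_*$, (12) gives $\nu\{w>y\}\ge\frac34|\{w>y\}|$. These levels contribute at most $\frac23G$ to $D$.

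The other levels contribute at most $\int_A|\log w|$, where $A=\{w>y_*\}$ has measure at most $\eta$. The function $\log w$ is the sum of $\log f$ and at most $2k$ terms $\pm\log|1-\alpha z|^2$ with $|\alpha|<1$. The absolute value of each has integral at most $C\eta\log n$ over $A$. Thus
$$D\le\tfrac23G+C\eta\log^3n .$$
By (8) and (9),
$$S\ge H-D+G-\sqrt{\eta H}-\eta\ge\tfrac12H+\tfrac13G-C\eta\log^3n .$$
The last two displays give (11). $\square$

The next lemma uses Ganelius's inequality (Tanaka, Okayama and Sugihara, 2016, Theorem 4.2). For each $r>0$ there is a constant $C$ such that, for all large $N$, suitable points $s_1,\dots,s_N\in(0,1)$ satisfy

$$\max_{0\le s\le1}s^r\prod_{i=1}^N\Big|\frac{s-s_i}{s+s_i}\Big|\le Ce^{-\pi\sqrt{Nr}}. \tag{13}$$

After a small perturbation, the points may be taken distinct.

**Lemma 3.** *Under (A3), for large $k$ there is an ARMA$(k,k)$ density $f_k$ such that*

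$$0\le1-f_k/f\le C\min\{1,(\omega/u)^{1/2}\},\qquad f_k\asymp(u+\omega)^{-2d_0}. \tag{14}$$

*It satisfies (A2) with $\bar d=d_0$ and $M$ independent of $k$. Under (A0) and (A1), its parameter $\theta^*$ satisfies $S(\theta^*)=\mathrm O_{\mathbb P}(\sqrt k\,\omega+1/n)$.*

**Proof.** *Step 1: construction.* Take $N=k-k_0$ and $r=1/4$ in (13), and double the points. The product $Z(s)=\prod_i(s_i-s)/(s_i+s)$ then satisfies $Z(s)^2\le C(\omega/s)^{1/2}$ on $(0,2]$. Let $\mathcal V$ be the span of the functions $1/(y+s_i^2)$, and put
$$g_N(x)=\mu\{0\}+\max_{v\in\mathcal V}\int\{2v(y)-(x+y)v(y)^2\}\,\mu_1(dy).$$
Diagonalize simultaneously the positive definite forms $\int v^2d\mu_1$ and $\int yv^2d\mu_1$. This gives $g_N=\mu\{0\}+\sum_{i\le N}c_i/(x+y_i)$, with $c_i\ge0$ and $y_i>0$. Also,
$$g(x)-g_N(x)=\min_{v\in\mathcal V}\int\frac{\{1-(x+y)v(y)\}^2}{x+y}\,\mu_1(dy).$$

Define the rational function $Y$ by $Y(s^2)=Z(s)+1/Z(s)$. For $x\ne s_i^2$, the equation $1-(x+y)v(y)=Y(-y)/Y(x)$ defines an element of $\mathcal V$. Since $|Z|=1$ on the imaginary axis, $|Y(-y)|\le2$ for $y>0$. Moreover $|Y(x)|\ge1/|Z(\sqrt x)|$. Therefore
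$$0\le1-g_N(x)/g(x)\le4Z(\sqrt x)^2,$$
and this extends to $x=s_i^2$ by continuity.

Choose $C_1$ so that the right side is at most $1/2$ for $C_1\omega\le\sqrt x\le2$. Set
$$f_k=g_N(x+C_1^2\omega^2)\,|b_0/a_0|^2 .$$
This is a ratio of positive polynomials in $x$ of degree at most $k$, hence an ARMA$(k,k)$ density by the Fejér–Riesz theorem. By (7), $x/(x+y)\le g(x+y)/g(x)\le1$ for $y>0$, and (14) follows. Condition (A2) follows from (14) and the fact that the shifted $g_N$ has the form (7).

*Step 2: the criterion.* Put $v=f/f_k\ge1$. By (14), $v-1\le C(\omega/u)^{1/2}$ for $u>\omega$, and $v\le C(\omega/u)^{2d_0}$ for $u\le\omega$. Consequently,
$$0\le\int\log v\le C\sqrt\omega,\qquad\int(v-1-\log v)\le C\sqrt k\,\omega .$$
At $\theta^*$ we have $w=v\exp(-\int\log v)$, so
$$1\le\int w\le\exp\int(v-1-\log v)\le1+C\sqrt k\,\omega .$$
The integral of $|w-1|$ over $\{u\le\omega\}$ is at most $C\omega$. So is the expectation of its $\nu$-integral, because $\mathbb EI_n\le Cf$. The function $(w-1)1_{\{u>\omega\}}$ is bounded and has squared $L^2$ norm at most $C\sqrt k\,\omega$. Lemma 1, applied to this function, completes the proof. $\square$

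### A.2. Proof of Proposition 1

Let $W$ be $f|a/b|^2$ or $I_n|a/b|^2$, divided by its integral. The critical point equations are
$$\int Wz^i/a=0\quad(1\le i\le p),\qquad\int Wz^i/b=0\quad(1\le i\le q).$$
By nondegeneracy, these functions span $\{zU/(ab):\deg U<p+q\}$.

For $0<|\zeta|<1$, the function $z\{1-B(\zeta)B(z)\}/(1-\zeta z)$ belongs to this span, because $B(\zeta)B(1/\zeta)=1$. Hence
$$\int W\frac{\zeta z}{1-\zeta z}=B(\zeta)\int W\frac{\zeta zB(z)}{1-\zeta z}.$$
Expanding the two geometric series gives the result. $\square$

### A.3. Proof of Theorem 2

Cancel the common factors of $a$ and $b$, and lower $p,q$ to the exact degrees. Every perturbation of the reduced model is a perturbation of the original one, so the reduced parameter is critical. We may thus assume that $\theta$ is nondegenerate.

Put $m=p_0+q_0+1$. Let $W$ be the residual spectral density divided by its integral, and let $e=W-1$. The integral of $e$ vanishes against $1$, against the functions $z^i/a$ and $z^i/b$ above, and against $z,\dots,z^m$. These functions span $\{U/(ab):\deg U\le p+q+m\}$.

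Write $P,Q,P_0,Q_0$ for $|a|^2,|b|^2,|a_0|^2,|b_0|^2$, viewed as polynomials in $x$. For real $U$,
$$\operatorname{Re}\frac U{ab}=\frac{V(x)}{P(x)Q(x)},\qquad\deg V\le p+q+m .$$
The map $U\mapsto V$ is injective, hence onto by dimension. Therefore $\int eV/(PQ)=0$ for every $V$ of degree at most $p+q+m$.

On the other hand, $eQP_0=c\,x^{d-d_0}PQ_0-QP_0$ is a linear combination of at most $p+q+m+1$ real powers of $x$. Unless it is identically zero, Descartes' rule allows it at most $p+q+m$ positive zeros. Choose $V$ with simple zeros exactly at the sign changes of $e$ in $(0,1)$. Then $eV/(PQ)$ has constant sign and a nonzero integral, which is a contradiction. So $e=0$. $\square$

### A.4. Proof of Theorem 3

On the circle, $|a/b|^2=z^{q-p}a\tilde a/(b\tilde b)$. Thus

$$|a/b|^2B=z^{q-p}(\tilde a/b)^2. \tag{15}$$

For $j\ge1$ and $p\le q+1$, the function $z^{j+q-p}(\tilde a/b)^2$ is bounded and analytic in the disk. Formula (6) gives (5).

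By (5), $r_\theta(j)=\int t^{j-1}\mu_\theta(dt)$ for a positive measure $\mu_\theta$ of mass $r_\theta(1)$. By Proposition 1, the Poisson integral of $f/f_\theta-1$ at $\zeta$ equals
$$2\operatorname{Re}\Big\{\zeta B(\zeta)\int\frac{\mu_\theta(dt)}{1-t\zeta}\Big\}.$$
Let $\zeta$ tend radially to $z\ne1$ and use $|1-tz|\ge|1-z|/2$. This proves the bound. The coefficient of $\zeta$ in Proposition 1 gives $\rho_\theta(1)=B(0)r_\theta(1)$. $\square$

### A.5. Proof of Theorem 4

The main point is deterministic. It shows that every nearly optimal fit leaves a trace at the first lags.

**Lemma 4.** *Under (A3), for all large $k$ and every $\theta\in\Theta_{k,k}$ with $H+D\le k\omega$,*
$$\max_{1\le j\le2k_0+1}\Big|\int\bar wz^jB\Big|\ge\sqrt\omega\,\exp\{-Ck^{1/4}\sqrt{\log k}\}.$$

**Proof.** Put $E=k\omega$ and $\Lambda=\log(1/E)=2\pi\sqrt k-\log k$.

*Step 1: analytic truncation.* We use a standard device from Hardy space theory. Let $v=\log_+(w/2)$, let $v^*$ be its conjugate function, and put $V=\exp(-v-iv^*)$. Then $V$ extends to a bounded analytic function, and $wV=\bar we^{-iv^*}$. Since $v$ is even, $V(t)=\exp(-\int P_tv)$ for $0\le t<1$.

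Kolmogorov's weak type inequality gives $|\{|v^*|>y\}|\le CD/y\le CE/y$. Integrating over $0<y<2$ and using (8), we obtain

$$\|wV-\bar w\|_1\le CE\Lambda,\qquad\|wV-1\|_2\le C\sqrt E. \tag{16}$$

*Step 2: positivity.* Put $\tilde a_0=z^{k_0}a_0(1/z)$ and $\tilde b_0=z^{k_0}b_0(1/z)$, and define
$$\chi=z\,\tilde a_0\tilde b_0,\qquad B_1=\frac{\tilde a\,\tilde b_0}{a\,b_0},\qquad\Phi=\Big(\frac{a\,b_0}{b\,a_0}\Big)^2V .$$
The polynomial $\chi$ is a fixed linear combination of $z,\dots,z^{2k_0+1}$. The function $B_1$ is a Blaschke product of degree $k+k_0$, real on $[0,1)$. As in (15),
$$wVB\chi=g\;z\,a_0b_0\,B_1^2\,\Phi .$$

For $0\le t<1$, we have $\Phi(t)=\exp\int P_t(\log\bar w-\log g)>0$. Since $g\le C|1-z|^{-2d_0}$,
$$\int P_t\log g\le C-2d_0\log(1-t).$$
Both $\sup P_t$ and $\|P_t\|_2^2$ are at most $2/(1-t)$. Hence, for $1-t\ge E$,
$$-\int P_t\log\bar w\le\frac{2H}{1-t}+\Big(\frac{8H}{1-t}\Big)^{1/2}\le5 .$$
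It follows that $\Phi(t)\ge c(1-t)^{2d_0}$ on $[0,1-E]$.

Let $F$ be bounded, analytic, and positive on $[0,1)$. Since $a_0b_0\ge c$ on $[0,1]$, formula (6) and (A3) give

$$\int wVB\chi F\ge c\int_{t_0}^{1-E}B_1(t)^2F(t)\,dt. \tag{17}$$

*Step 3: two choices of $F$.* For $E\le y\le y_0:=1-t_0$, put
$$J(y)=\int_{1-y}^{1-E}B_1(t)^2dt .$$
With $F=1$, (16) and (17) give

$$\max_{1\le j\le2k_0+1}\Big|\int\bar wz^jB\Big|\ge cJ(y_0)-CE\Lambda. \tag{18}$$

Next take $F(z)=y/\{1-(1-y)z\}$. Then $\|F\|_2\le\sqrt y$, and $F\ge1/2$ on $[1-y,1)$. Also $\int B\chi F=0$, because $\chi(0)=0$. We may therefore replace $wV$ by $wV-1$ in (17). By (16),

$$J(y)\le C\sqrt{Ey}. \tag{19}$$

*Step 4: Newman's inequality.* Put $\phi(s)=-\log B_1(1-e^{-s})^2\ge0$. In the variable $y=(1-t)/(1+t)$, each factor of $B_1$ has modulus
$$\Big|\frac{y-\alpha}{y+\bar\alpha}\Big|\ge\frac{\big|y-|\alpha|\big|}{y+|\alpha|},\qquad\operatorname{Re}\alpha>0 .$$
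We have $\int_0^\infty\log|(y+1)/(y-1)|\,dy/y=\pi^2/2$. With $t=1-e^{-s}$, we also have $|dy/y|\ge ds$. Summing over the factors gives

$$\int_0^\infty\phi(s)\,ds\le\pi^2(k+k_0). \tag{20}$$

Write $J(y_0)=\sqrt E\,e^{-\tau_0}$, and let $\tau$ be the point of $[0,\Lambda/2]$ closest to $\tau_0$. By (19) and the monotonicity of $J$,
$$J(y)\le C\sqrt E\,\min(\sqrt y,e^{-\tau}).$$
For $\log(1/y_0)\le s\le\Lambda-1$, Jensen's inequality yields
$$\int_s^{s+1}\phi(s')\,ds'\ge-\log\{e^{s+1}J(e^{-s})\}\ge\frac{\Lambda-s}2+\Big(\tau-\frac s2\Big)_+-C .$$
Integrate in $s$ and use (20). The omitted ends of $[0,\Lambda]$ have bounded length, so
$$\frac{\Lambda^2}4+\tau^2\le\pi^2k+C\Lambda .$$

Since $\Lambda=2\pi\sqrt k-\log k$, this forces $\tau^2\le C\sqrt k\log k$. For large $k$ we then have $\tau\le\Lambda/4$, and hence $\tau_0\le\tau$. Thus $J(y_0)\ge\sqrt E\,e^{-\tau}\ge E^{3/4}$. The term $E\Lambda$ in (18) is negligible, and the lemma follows. $\square$

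**Proof of (i).** Apply Lemma 2 with $\delta<\min(\kappa,1/2)$. The true parameter has $w=1$ and $S=0$. By (4), (8) and (9), $S(\hat\theta)\le2/n$. Then (11) gives $H+G\le C\eta\log^3n$ at $\hat\theta$, and also $O_n(\hat\theta)\to1$. Since $\int z^jB=0$, (8) and (10) give

$$O_n(\hat\theta)\,|\hat r(j)|\le2\sqrt H+\sqrt\eta+G. \tag{21}$$

Therefore $R_m\le Cn^\delta\log^3n<n^\kappa$ with probability tending to one, uniformly over $\mathcal N_k$.

**Proof of (ii).** Since $\limsup k/k_n<1$, we can choose $\delta$ so that $\omega\ge n^{\delta}\eta$ for large $n$. By (4), Lemma 3 and (11), at $\hat\theta$ we have
$$|S|+H+D+G=\mathrm O_{\mathbb P}(\sqrt k\,\omega).$$
As $k\to\infty$, this sum is at most $k\omega$ with probability tending to one. Also $O_n(\hat\theta)\to1$ in probability. Inequality (21) gives $R_m\le Cnk\omega$.

For the lower bound, Lemma 4 and (10) give
$$O_n(\hat\theta)\max_{j\le2k_0+1}|\hat r(j)|\ge\sqrt\omega\,e^{-Ck^{1/4}\sqrt{\log k}}-\sqrt\eta-k\omega .$$
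We have $k^{1/4}\sqrt{\log k}=o(\sqrt k)$ and $\sqrt k\le\log n$, so the last two terms are negligible relative to the first. Squaring and taking logarithms completes the proof. $\square$

### A.6. Proof of Proposition 5

Take $f_k$ from Lemma 3 and put $h=1-f_k/f$. Let $\Sigma$ and $\Sigma_k$ be the $n\times n$ covariance matrices of $f$ and $f_k$. Let $(\varphi_i)$ be an orthonormal basis, in $L^2(f)$, of the polynomials of degree less than $n$.

The matrix $\Delta=I-\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2}$ is unitarily equivalent to $(\int\varphi_i\bar\varphi_jhf)$. By Bessel's inequality,
$$\|\Delta\|_{\rm HS}^2\le\int h^2K_nf,\qquad K_n=\sum_i|\varphi_i|^2 .$$
The value $K_n(\lambda)$ is the squared norm of evaluation at $\lambda$. Reproducing a polynomial with the Dirichlet kernel and applying the Cauchy–Schwarz inequality gives
$$K_n\le n\,F_n*(1/f)\le Cn(u^{2d_0}+n^{-2d_0}).$$
By (14),
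$$\|\Delta\|^2_{\rm HS}\le Cn\sqrt k\,\omega+C(n\omega)^{1-2d_0}.$$
This tends to zero when $\liminf k/k_n>1$. So does the Kullback–Leibler divergence $-\frac12\{\operatorname{tr}\Delta+\log\det(I-\Delta)\}$. Pinsker's inequality gives the result. $\square$

### A.7. Proof of Theorem 6

Put $c_h=\int\cos(h\lambda)\,d\nu$ and $\hat c_h=\int\cos(h\lambda)\,w\,d\nu$, where $w$ corresponds to $\hat\theta$. In this proof, vectors are indexed by $1\le h\le m$. Then
$$Q_m=n\|\hat{\mathbf c}\|^2/\hat c_0^2,\qquad Q_m^0=n\|\mathbf c\|^2/c_0^2 .$$

Let $\xi_1$ be the measure with density $\sum_{h=1}^mc_h\cos(h\lambda)$. For an interval $I$,
$$\xi_1(I)=\int\phi_I\,d\xi_0,\qquad\phi_I(\lambda)=\sum_{h=1}^m\Big(\int_I\cos(h\,\cdot)\Big)\cos(h\lambda).$$
Bessel's inequality gives $\|\phi_I\|_2\le\sqrt{|I|}$. By Lemma 1, the density of $\xi_1$ has $\mathbb L^s$ norm at most $Cm/\sqrt n\le C$ at each point. So $\xi_1$ and the measures $\cos(h\lambda)\xi_0$, $0\le h\le m$, form an admissible family.

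Put $E=k\omega+\eta\log^4n$. The assumptions on $k$ and $\beta$ allow us to choose $\delta$ so that, for large $n$,
$$nE=o(\sqrt m),\qquad m\sqrt\eta\le1,\qquad mE\le1 .$$
By (4) and Lemmas 2 and 3, $|S|+H+G\le E$ at $\hat\theta$ with probability tending to one.

Write $\hat c_h=c_h+v_h+e_h$, where $v_h=\int(\bar w-1)\cos(h\lambda)$. From (8) and (9),
$$\|\mathbf v\|^2\le4E,\qquad|e_h|\le CE,\qquad|c_h|\le\sqrt\eta,$$
$$|\langle\mathbf c,\mathbf v\rangle|=\Big|\int(\bar w-1)\,d\xi_1\Big|\le CE .$$
Therefore
$$\big|\|\hat{\mathbf c}\|^2-\|\mathbf c\|^2\big|\le C(E+mE^2+m\sqrt\eta\,E)\le CE .$$
Finally, $\|\mathbf c\|^2\le m\eta\le1$, $c_0\to1$, and $|\hat c_0-c_0|=|S|\le E$. Hence $|Q_m-Q_m^0|\le CnE=o(\sqrt m)$ with probability tending to one. $\square$
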